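\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,microtype}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{Borel Subgradients on General Type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In finite dimensions, every convex function has extended subgradients and therefore generates a proper scoring rule.
This paper determines exactly where that principle survives in infinite dimensions when scores must be measurable.
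The main tool is a Borel Hahn--Banach theorem: a Borel family of sublinear functionals dominates a Borel family of linear ones, unless the linear minorants of one member shatter a Cantor set.
It follows from a general selection theorem for compact sets of functions.
For a closed convex type space in a separable Banach space, four properties turn out to be equivalent: every Borel convex function generates a Borel proper scoring rule; every lower semicontinuous one does; every Borel one satisfies Jensen's inequality; and no face carries a Cantor set that behaves like the basis of $\ell^1$.
Continuous convex functions generate Borel proper scoring rules on \emph{every} closed type space, subdifferentiable or not.
\end{abstract}

\section{Introduction}

\citet{waggoner} showed that a convex function on $\R^d$ has a subgradient wherever it is finite, provided subgradients may take the values $\pm\infty$.
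Every convex function on a finite probability simplex therefore generates a proper scoring rule.
That paper left infinite dimensions open, and asked for a construction of truthful scores on the general type spaces of \citet{fk}.
If any function at all may serve as a score, Zorn's lemma supplies one.
But scores are meant to be averaged, over outcomes and over reports.
So when does a convex function generate a \emph{measurable} score?

Consider two test cases on the compact cube $\{x\in\ell^2 : 0\le x_n\le 4^{-n}\}$:
\[ g_1(x)=-\sum_n \sqrt{x_n}, \qquad\qquad g_2(x)=\limsup_n \, 4^n x_n . \]
Neither has a continuous subgradient at the center.
Nevertheless $g_1$ generates the Borel score $S(x,y)=-\frac12\sum_n(\sqrt{x_n}+y_n/\sqrt{x_n})$, where $0/0=0$.
The subgradients of $g_2$ at the center are generalized limits, and none of them is Borel.

We will see that there is only one way for measurability to fail: there must be so many subgradients that their values can be prescribed independently along a Cantor set.
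This has nothing to do with convexity.
\emph{A family of nonempty compact sets of functions, described by analytic constraints, has a Borel selection unless one of the sets shatters a Cantor set} (Theorem \ref{thm:selection}).
A Borel form of the Hahn--Banach theorem follows (Theorem \ref{thm:hahn-banach}).
It makes no continuity assumption and is uniform in parameters.

For a type space $T$, shattering has a geometric meaning.
The directions in which one can move both ways from $x\in T$ form a normed space $E_x$.
Call $T$ \emph{tame} if no $E_x$ contains a Cantor set that behaves like the basis of $\ell^1$ (Definition \ref{def:tame}).
Finite-dimensional sets, open sets and Hilbert balls are tame, while the cube is not.
\emph{A Borel convex set is tame if and only if every Borel convex function on it, bounded on bounded sets, generates a Borel truthful score} (Theorem \ref{thm:truthful}).

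The closest earlier selection theorem is that of \citet{debs}, an effective form of the theory of \citet{rosenthal} and \citet{bft}; see \citet[Theorem 2]{dodos}.
It takes a Borel family of sequences of continuous functions, all of whose cluster points are Borel, and selects convergent subsequences in a Borel way.
Subdifferentials of Borel convex functions come with no such sequences, and Theorem \ref{thm:selection} needs none.
More recently, \citet{clerico} obtained Borel selections of dominating hyperplanes in $\R^d$.
The link between $\ell^1$ and nonmeasurable functionals goes back to \citet{or}.

\paragraph{Proper scoring rules.}
On a closed type space $T$, one wants a score that elicits the mean of any integrable $T$-valued outcome.
Probability forecasts are the case where $T$ is a simplex.
Section \ref{sec:scoring} gives two constructions.

First, \emph{every continuous convex function, on every closed type space, is the entropy of a Borel proper scoring rule} (Theorem \ref{thm:continuous}).
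Upper semicontinuity is enough.
This covers all weakly continuous convex functions of a distribution on a Polish space.

Second, \emph{continuity can be dropped if and only if $T$ is tame} (Theorem \ref{thm:tame}).
On tame spaces the finite-dimensional theory holds in full, including Jensen's inequality for all Borel convex functions.
On every other closed type space Jensen's inequality can fail, and some lower semicontinuous convex function has no Borel scoring rule.

\paragraph{Preliminaries.}
Throughout, $X$ is a separable real Banach space, $\Rbar=[-\infty,\infty]$ has its compact topology, and $\cont=|\R|$.
A \emph{type space} is a nonempty convex Borel set $T\subseteq X$.
Convex functions on $T$ are real-valued.
A \emph{face} of $T$ is a convex subset that contains both endpoints of any segment in $T$ whose relative interior it meets.
For $x\in T$, let
\[ B_x=\{v : \|v\|\le 1,\ x\pm v\in T\},\qquad E_x=\bigcup_n nB_x,\qquad F_x=T\cap(x+E_x). \]
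Then $F_x$ is the smallest face containing $x$.
It consists of the $y\in T$ such that $x-\epsilon(y-x)\in T$ for some $\epsilon>0$.
The gauge $\|\cdot\|_x$ of $B_x$ is a norm on the vector space $E_x$, with dual $E_x^*$, and the relation $v\in E_x$ is Borel in $(x,v)$.
If $T$ is closed, then $B_x$ is closed in $X$ and $E_x$ is a Banach space, possibly nonseparable.
Topological terms refer to $X$ unless we say otherwise.

\paragraph{Borel and analytic sets.}
Our reference is \citet{kechris}.
A \emph{Cantor set} is a homeomorphic copy of $\{0,1\}^\N$; every uncountable Borel set contains one.
Three facts are used repeatedly.
\begin{itemize}
\item \emph{Reflection} \citep[35.10]{kechris}.
Let $Z$ be Polish and let $O_n\subseteq Z^n$ be analytic sets of forbidden tuples.
An analytic set that contains no forbidden tuple has a Borel superset that contains none.
\item \emph{Mycielski's theorem} \citep[19.1]{kechris}.
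Given countably many meager relations of finite arity on a nonempty perfect Polish space, there is a Cantor set in which no tuple of distinct points satisfies any of them.
\item \emph{Pettis's lemma} \citep{pettis}.
If $A$ is a nonmeager Borel subset of a Banach space, then $A+A$ has nonempty interior.
\end{itemize}

\section{Linear extended functions}

Following \citet{waggoner}, $f:X\to\Rbar$ is \emph{linear extended} if $f(\alpha x)=\alpha f(x)$ for all real $\alpha$, with $0\cdot\infty=0$, and $f(x+x')=f(x)+f(x')$ unless the right side is $\infty-\infty$.
Such functions are lexicographic, like the algebraic halfspaces studied by \citet{klee} and \citet{gorokhovik}.
For Borel $f$, a short category argument shows that Waggoner's dimension-by-dimension algorithm remains correct if it may run for a countable ordinal number of steps.

\begin{proposition}[Transfinite algorithm] \label{prop:algorithm}
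A function $f:X\to\Rbar$ is Borel and linear extended if and only if it has the following form.
There are a countable ordinal $t$ and closed subspaces $(X_\alpha)_{\alpha\le t}$, with $X_0=X$ and intersections at limits.
For $\alpha<t$, $X_{\alpha+1}$ is the kernel of a nonzero $v_\alpha\in X_\alpha^*$, and $f=\infty\cdot v_\alpha$ on $X_\alpha\setminus X_{\alpha+1}$.
On $X_t$, $f$ is a continuous linear functional.
\end{proposition}
\begin{proof}
$(\impliedby)$ Measurability and scaling are clear.
For additivity, consider the first $v_\alpha$, if any, that is nonzero at $x$ or at $x'$.

$(\implies)$ By the axioms, $S^+=f^{-1}(\infty)$ is a convex cone, $f^{-1}(-\infty)=-S^+$, and $F=f^{-1}(\R)$ is a subspace with $S^++F\subseteq S^+$.
If $F=X$, then $f$ is a Borel linear functional, hence continuous.
Otherwise $F$ is meager by Pettis's lemma, so $S^+$ is nonmeager, so $S^+\supseteq S^++S^+$ has interior.
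As $0\notin S^+$, some nonzero $v_0\in X^*$ is nonnegative on $S^+$.
It is then nonpositive on $-S^+$ and zero on $F$, so $f=\infty\cdot v_0$ off its kernel.
Repeat on the kernel.
The recursion stops at a countable ordinal because $X$ has a countable base.
\end{proof}

These functions are too few to serve as subgradients.
At the center $x$ of the cube, an extended subgradient of $g_1$ must take the value $-1/(2\sqrt{x_n})$ at the $n$th unit vector.
If it were Borel, we would have $X_t=\ell^2$, and these values would be bounded.
A score is only ever evaluated on $T$, so from now on we ask for measurability only there.

\section{Extended subgradients}

\subsection{Definitions}

\begin{definition}[Support, truthful score]
A function $h:T\to[-\infty,\infty)$ is \emph{affine} if $h(\rho y+(1-\rho)y')=\rho h(y)+(1-\rho)h(y')$ for $0<\rho<1$.
An affine $h$ is a \emph{support} of $g$ at $x$ if $h\le g$ and $h(x)=g(x)$.
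A \emph{truthful score generated by $g$} is a function $S$ on $T\times T$ such that each $S(x,\cdot)$ is a support of $g$ at $x$.
\end{definition}

Thus an agent of type $y$ who reports $x$ receives $S(x,y)\le S(y,y)=g(y)$.
Calling a score Borel always means jointly in $x$ and $y$.

For convex $g$, the directional derivative $q_x(v)=\lim_n n\,(g(x+v/n)-g(x))$ is finite and sublinear on $E_x$.
Let $\partial g(x)$ be the set of all linear $\ell:E_x\to\R$ with $\ell\le q_x$, continuous or not.
Equivalently, $g(y)\ge g(x)+\ell(y-x)$ for $y\in F_x$.
Because $F_x$ is a face, each $\ell\in\partial g(x)$ gives a support
\begin{equation} \label{eqn:support}
h(y)=\begin{cases} g(x)+\ell(y-x) & y\in F_x \\ -\infty & y\in T\setminus F_x . \end{cases}
\end{equation}
Conversely, every support at $x$ is finite on $F_x$ and agrees there with one of this form.\footnote{The support (\ref{eqn:support}) comes from an extended subgradient in Waggoner's sense. The image of $T-x$ generates a pointed cone in $X/E_x$. By Zorn's lemma this cone is nonnegative in some total vector order. Extend $\ell$ by $-\infty$ on the positive cosets and by $\infty$ on the negative ones.}
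Our task is to choose the functionals $\ell$ measurably.

\subsection{Tool: a selection theorem}

Let $P$ be a standard Borel space and $Z$ a Polish space.
Give $\Rbar^Z$ the product topology.

\begin{definition}[Analytically constrained, shatters]
A family $(K_p)_{p\in P}$ of closed subsets of $\Rbar^Z$ is \emph{analytically constrained} if, for all closed intervals $J_1,\dots,J_n\subseteq\Rbar$, the set
\[ \{(p,z_1,\dots,z_n) : \text{no $f\in K_p$ has $f(z_j)\in J_j$ for all $j$}\} \]
is analytic.
A set $K$ of functions \emph{shatters} $C$ if there are reals $a<b$ such that, for every $D\subseteq C$, some $f\in K$ has $f\le a$ on $D$ and $f\ge b$ on $C\setminus D$.
\end{definition}

\begin{theorem}[Selection] \label{thm:selection}
Let $(K_p)_{p\in P}$ be an analytically constrained family of nonempty closed sets, none of which shatters a Cantor set.
Then there are $f_p\in K_p$ such that $(p,z)\mapsto f_p(z)$ is Borel.
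\end{theorem}

Shattering a Cantor set takes $2^\cont$ functions.
So, for example, a consistent analytic set of propositional clauses in variables $z\in Z$ either has a Borel model or has $2^\cont$ models.

Fix reals $a<b$ and let $H_0=[-\infty,b]$ and $H_1=[a,\infty]$.
A \emph{command} is a triple $(p,z,i)\in P\times Z\times\{0,1\}$.
Say $f\in K_p$ \emph{obeys} a set $M$ of commands if $f(z)\in H_i$ whenever $(p,z,i)\in M$.
Say $M$ is \emph{consistent} if every $K_p$ has a member obeying it.
By compactness, an inconsistent set has a finite inconsistent subset whose members share one parameter $p$.
Hence consistency passes to increasing unions.
By reflection, every consistent analytic set has a consistent Borel superset.

\begin{proof}[Proof of Theorem \ref{thm:selection}]
Enumerate the pairs of rationals $a<b$.
For the first pair, Lemma \ref{lemma:cut} below gives a consistent Borel set $M_{a,b}$ that contains a command for every $(p,z)$.
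Replace each $K_p$ by the set of its members obeying $M_{a,b}$.
The new family is analytically constrained.
Indeed, by compactness, finitely many interval conditions are unsatisfiable in the new $K_p$ exactly when, together with finitely many commands $(p,z,i)\in M_{a,b}$, they are unsatisfiable in the old one.
The other hypotheses clearly persist, so we can go on to the next pair.

Compactness now gives $f_p\in K_p$ obeying every $M_{a,b}$.
We have
\[ f_p(z)<a \implies (p,z,0)\in M_{a,b} \implies f_p(z)\le b . \]
So $f_p(z)<r$ if and only if $(p,z,0)\in M_{a,b}$ for some rationals $a<b<r$.
This condition is Borel.
\end{proof}

\begin{lemma}[One cut] \label{lemma:cut}
Under the hypotheses of Theorem \ref{thm:selection}, for any $a<b$ some consistent Borel set of commands projects onto $P\times Z$.
\end{lemma}

The proof issues commands in transfinitely many batches.
The finite patterns that describe the batches are modeled on the $\mathbb{G}_0$ dichotomy of \citet{kst} and its classical proof by \citet{miller}.
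The added difficulty is that every batch creates new constraints.
We handle it by recording the stage at which each constraint arose and applying Fodor's lemma.

\begin{proof}
Suppose not.
Fix a Polish topology generating the Borel sets of $P$, and complete metrics and countable bases for $P$, $Z$ and $\N^\N$.
We build increasing consistent Borel sets $M_\alpha$ for $\alpha<\omega_1$.
Let $M_0=\emptyset$, take unions at limits, and let $M_{\alpha+1}=M_\alpha$ unless $\alpha$ is a limit.
Let $R_\alpha$ be the set of pairs $(p,z)$ that have no command in $M_\alpha$.
It is Borel, and nonempty by assumption.

Once $M_\alpha$ is defined, fix for each $i\in\{0,1\}$ and $n\ge1$ a closed set $W_{\alpha,i,n}\subseteq P\times Z^n\times\N^\N$ that projects onto the analytic set
\[ \{(p,z_1,\dots,z_n) : M_\alpha\cup\{(p,z_j,i): j\le n\}\text{ is inconsistent}\}. \]
A \emph{pattern} $\pi$ consists of a finite nonempty set $V\subseteq\N^{<\N}$ of vertices, a finite list of edges $e=(\alpha,i,s_1,\dots,s_n)$ with $s_j\in V$, and basic open sets $U\subseteq P$, $U_s\subseteq Z$ for each vertex, and $U_e\subseteq\N^\N$ for each edge.
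It is \emph{below} $\lambda$ if all the ordinals in its edges are less than $\lambda$.
In that case a \emph{$\lambda$-realization} of $\pi$ is a choice of $p\in U$, $z_s\in U_s$ and $w_e\in U_e$ such that
\[ (p,z_s)\in R_\lambda \text{ for each vertex},\qquad (p,z_{s_1},\dots,z_{s_n},w_e)\in W_{\alpha,i,n}\text{ for each edge}. \]
Let $A_\lambda(\pi,s)\subseteq R_\lambda$ be the set of pairs $(p,z_s)$ occurring in $\lambda$-realizations.
It is analytic and decreases as $\lambda$ grows.

\emph{Claim (*): for each limit $\lambda$ there are a pattern $\pi$ below $\lambda$, a vertex $s$ and $i\in\{0,1\}$ such that $A_\lambda(\pi,s)\ne\emptyset$ and $M_\lambda\cup(A_\lambda(\pi,s)\times\{i\})$ is consistent.}

Granting this, let $M_{\lambda+1}$ be a consistent Borel superset of that union.
The largest ordinal in the pattern chosen at $\lambda$ (or $0$, if there is none) is less than $\lambda$.
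By Fodor's lemma it is the same for uncountably many $\lambda$.
Only countably many patterns have a given largest ordinal, so the same $(\pi,s)$ is chosen at two limits $\lambda<\lambda'$.
Then $A_{\lambda'}(\pi,s)\subseteq A_\lambda(\pi,s)\cap R_{\lambda'}=\emptyset$, a contradiction.

It remains to prove Claim (*), so suppose it fails at $\lambda$.
We build patterns $\pi_k$ below $\lambda$, each having a $\lambda$-realization, with vertex sets $V_k=\prod_{m<k}\{1,\dots,n_m\}$.
Since $R_\lambda\ne\emptyset$, there is such a $\pi_0$ with one vertex and no edges.
At step $k$, pick $s_k\in V_k$ and $i_k\in\{0,1\}$.
By bookkeeping, we arrange that for every $s\in\bigcup_m V_m$ and every $i$, some $k$ has $s_k$ extending $s$ and $i_k=i$.

The set $M_\lambda\cup(A_\lambda(\pi_k,s_k)\times\{i_k\})$ is inconsistent, while $M_\lambda$ is consistent.
Take a finite inconsistent subset with a single parameter $p$.
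It yields $\alpha_k<\lambda$ and $n_k\ge1$ realizations of $\pi_k$, all with parameter $p$, whose points at $s_k$ form, with $p$, a tuple in the projection of $W_{\alpha_k,i_k,n_k}$.
Let $\pi_{k+1}$ consist of $n_k$ disjoint copies of $\pi_k$, the $j$th copy of vertex $s$ being the concatenation $sj$, together with the new edge $(\alpha_k,i_k,s_k1,\dots,s_kn_k)$.
The $n_k$ realizations and a witness for the new edge assign a value to every coordinate.
For the open sets of $\pi_{k+1}$, take basic neighborhoods of these values with diameter less than $2^{-k}$.
Require each, except that of the new edge, to have closure inside the open set of $\pi_k$ from which it descends.

Let $\Omega=\prod_k\{1,\dots,n_k\}$.
The nested open sets determine a point $p^*\in P$ and a continuous map $\phi:\Omega\to Z$.
Fix $k$ and a tail $\tau\in\prod_{m>k}\{1,\dots,n_m\}$, and follow along $\tau$ the copies of the edge created at step $k$.
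Their vertices and witnesses converge, and $W_{\alpha_k,i_k,n_k}$ is closed.
Therefore
\[ M_{\alpha_k}\cup\{(p^*,\phi(s_kj\tau),i_k) : j\le n_k\}\quad\text{is inconsistent.} \]
Take $f\in K_{p^*}$ obeying $M_\lambda$, and let $N_i=\{\omega : f(\phi(\omega))\notin H_i\}$.
For every $\tau$, some $j$ has $s_kj\tau\in N_{i_k}$.
One value of $j$ works for a nonmeager set of $\tau$, so $N_{i_k}$ is nonmeager in the cylinder of $s_k$.
By the bookkeeping, $N_0$ and $N_1$ are both nonmeager in every nonempty open set.
Lemma \ref{lemma:shatter}, which follows, shows that $K_{p^*}$ shatters a Cantor set, contrary to hypothesis.
\end{proof}

\begin{lemma}[Shattering] \label{lemma:shatter}
Let $K\subseteq\Rbar^Z$ be closed and analytically constrained, let $f\in K$, and let $\phi$ be a continuous map from a nonempty Polish space $\Omega$ to $Z$.
Suppose that, for some $a<b$, the sets $N_0=\{f\circ\phi>b\}$ and $N_1=\{f\circ\phi<a\}$ are nonmeager in every nonempty open set.
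Then $K$ shatters a Cantor subset of $\phi(\Omega)$.
\end{lemma}
\begin{proof}
The sets $N_0,N_1$ are disjoint and dense, so $\Omega$ is perfect.
For $\sigma\in\{0,1\}^n$, let $O_\sigma$ be the set of $(\omega_1,\dots,\omega_n)$ for which no member of $K$ is at least $b$ at each $\phi(\omega_j)$ with $\sigma_j=0$ and at most $a$ at the others.
This set is analytic, so it has the Baire property.
It is disjoint from $\prod_j N_{\sigma_j}$, which by the Kuratowski--Ulam theorem is nonmeager in every nonempty open box.
So $O_\sigma$ is meager.

Mycielski's theorem gives a Cantor set $\Omega'$ in which no tuple of distinct points lies in any $O_\sigma$.
The case $n=2$ shows that $\phi$ is injective on $\Omega'$.
Every finite subset of the Cantor set $\phi(\Omega')$ is shattered with thresholds $a,b$.
By compactness of $K$, so is the whole set.
\end{proof}

\subsection{Existence of Borel subgradients}

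\begin{theorem}[Borel Hahn--Banach] \label{thm:hahn-banach}
For each $p$ in a standard Borel space, let $q_p$ be a sublinear functional on a linear subspace $E_p\subseteq X$.
Suppose that $\{(p,v):v\in E_p\}$ and $(p,v)\mapsto q_p(v)$ are Borel.
Then at least one of the following holds.
\begin{enumerate}
\item There are linear functionals $\ell_p\le q_p$ on $E_p$ such that $(p,v)\mapsto\ell_p(v)$ is Borel.
\item For some $p$, the linear minorants of $q_p$ shatter a Cantor set $C\subseteq E_p$.
In that case there are $2^\cont$ of them, and for some $\delta>0$ we have $q_p(v)+q_p(-v)\ge\delta\sum_j|t_j|$ whenever $v=\sum_j t_jv_j$ with distinct $v_j\in C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K_p$ be the set of linear minorants of $q_p$, each extended by $0$ off $E_p$.
It is closed in $\Rbar^X$, and nonempty by the Hahn--Banach theorem.
For $v_1,\dots,v_n\in E_p$, the set $\{(\ell(v_j))_j:\ell\in K_p\}$ is compact and convex, with support function $c\mapsto q_p(\sum_j c_jv_j)$.
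So it misses a closed box $J=\prod_j J_j$ exactly when some $c\in\R^n$ has
\[ q_p\Big(\sum_j c_jv_j\Big)<\inf\{c\cdot r : r\in J\cap\R^n\}. \]
This condition is analytic.
A vector $v_j\notin E_p$ contributes only the Borel alternative $0\notin J_j$.
Hence the family is analytically constrained, and Theorem \ref{thm:selection} gives (1) unless some $K_p$ shatters a Cantor set $C$.
Such a $C$ lies in $E_p$.
Given $v=\sum_j t_jv_j$, choose $\ell,\ell'\in K_p$ following the signs of the $t_j$ and the opposite signs.
Then $q_p(v)+q_p(-v)\ge\ell(v)-\ell'(v)\ge(b-a)\sum_j|t_j|$.
\end{proof}

\begin{definition}[Wild, tame] \label{def:tame}
A type space $T$ is \emph{wild at $x$} if there are a Cantor set $C\subseteq E_x$ and $\delta>0$ such that
\[ \Big\|\sum_{j=1}^n t_jv_j\Big\|_x\ \ge\ \delta\sum_{j=1}^n|t_j| \]
for all $n$, all reals $t_j$ and all distinct $v_j\in C$.
It is \emph{tame} if it is wild at no point.
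\end{definition}

Passing to a smaller Cantor set and rescaling, we may always take $C\subseteq B_x$.

A type space is tame if each $E_x$ is separable in its own norm.
This covers finite-dimensional sets, open sets, and the finitely supported distributions on $\N$.
It also covers the unit ball of any separable Hilbert space continuously embedded in $X$, such as a Sobolev ball.
More generally, $T$ is tame if $|E_x^*|<2^\cont$ for each $x$.
By \citet{or}, this applies to any strictly convex dual ball of a separable space not containing $\ell^1$, embedded in $\ell^2$ with its weak$^*$ topology.
There $E_0$ can be nonseparable \citep{james}.

\begin{proposition}[Borel subgradients] \label{prop:subgradients}
Let $g$ be a Borel convex function on a type space $T$.
Suppose that (a) $g$ is upper semicontinuous; or (b) $T$ is tame and $g$ is bounded on bounded sets; or (c) $T$ is tame and closed.
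Then there are $\ell_x\in\partial g(x)$ with $(x,v)\mapsto\ell_x(v)$ Borel, and (\ref{eqn:support}) defines a Borel truthful score generated by $g$.
In cases (b) and (c), $\ell_x\in E_x^*$.
\end{proposition}
\begin{proof}
The map $(x,v)\mapsto q_x(v)$ is Borel, so we need only exclude alternative (2) of Theorem \ref{thm:hahn-banach}.

(a) For $\ell\in\partial g(x)$ and $v\in B_x$, we have $|\ell(v)|\le\max\{g(x+v),g(x-v)\}-g(x)$.
So $\ell(v)\to0$ as $\|v\|\to0$ within $B_x$.
Since $(v-v')/2\in B_x$ for $v,v'\in B_x$, it follows that $\ell$ is continuous on the separable metric space $B_x$.
Thus $|\partial g(x)|\le\cont$.

(b) Here $q_x(v)\le g(x+v)-g(x)$ is bounded above on $B_x$, so $q_x\le M\|\cdot\|_x$ for some $M$.
Alternative (2) would make $T$ wild at $x$.

(c) The symmetric convex sets $\{v : q_x(\pm v)\le n\}$ are Borel in the Banach space $E_x$ and cover it.
One of them is nonmeager in $E_x$, hence a neighborhood of $0$ by Pettis's lemma.
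So again $q_x\le M\|\cdot\|_x$.
\end{proof}

\subsection{General type spaces}

\begin{theorem}[Construction of truthful scores] \label{thm:truthful}
For a type space $T$, the following are equivalent.
\begin{enumerate}
\item $T$ is tame.
\item Every Borel convex function on $T$ that is bounded on bounded sets generates a Borel truthful score.
\item Every such function has a universally measurable support at each point.
\end{enumerate}
\end{theorem}

To build a bad convex function on a wild space, we need an observation and two lemmas.

\begin{observation} \label{obs:cube}
If a compact convex set $R\subseteq\R^C$ shatters $C$ with thresholds $a<b$, then $[a,b]^C\subseteq R$.
\end{observation}
Indeed, let $r\in[a,b]^C$ and let $c\in\R^C$ be finitely supported.
Some $f\in R$ is at least $b$ where $c>0$ and at most $a$ elsewhere, so $c\cdot f\ge c\cdot r$.
Thus $r$ cannot be strictly separated from $R$.

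Let $D_x=\{v:\|v\|\le1,\ x+v\in T\}$, let $\gamma$ be its gauge, and let $L_x$ be the compact convex set of linear functionals $\ell\le\gamma$ on $E_x$.
Each $\ell\in L_x$ has $|\ell|\le1$ on $B_x$, and $\ell(y-x)\le1+\|y-x\|$ for $y\in F_x$.

\begin{lemma}[Free values] \label{lemma:free}
If $T$ is wild at $x$, there are a Cantor set $C\subseteq B_x$ and reals $a<b$ such that every function $C\to[a,b]$ extends to a member of $L_x$.
\end{lemma}
\begin{proof}
Let $C_0\subseteq B_x$ and $\delta$ witness wildness.
Split $C_0$ into a Bernstein set and its complement.
Both are nonmeager in every nonempty open subset of $C_0$.
By the Hahn--Banach theorem, some linear $\ell\le\|\cdot\|_x$ equals $\delta$ on the first and $-\delta$ on the second.
We have $\|v\|_x\le\gamma(v)+\gamma(-v)$.
Extending $\ell$ from the diagonal of $E_x\times E_x$ under the bound $\gamma(v)+\gamma(-v')$ gives $\ell=\ell'-\ell''$ with $\ell',\ell''\in L_x$.

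As $\gamma$ is Borel, the proof of Theorem \ref{thm:hahn-banach} shows that $L_x$ is analytically constrained.
If Lemma \ref{lemma:shatter} applies to $\ell'$ or $\ell''$ on some nonempty open subset of $C_0$, then Observation \ref{obs:cube} finishes the proof.
Suppose it applies to neither.
If one of the two functions lies in an interval on a comeager part of a nonempty open set, then it lies in the upper or the lower two thirds of that interval on a comeager part of a smaller one.
Repeating, we find a comeager part of a nonempty open set on which $\ell'$ and $\ell''$ each vary by less than $\delta$.
But $\ell$ takes both values $\pm\delta$ there, a contradiction.
\end{proof}

The next lemma is a form of the convex separation theorem of \citet{preiss}.

\begin{lemma}[Borel interpolation] \label{lemma:interpolate}
Let $\ell\in L_x$, let $G$ be an analytic subset of $\{(x+v,\ell(v)):v\in B_x\}$, and let $(z,r)\in G$.
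There is a Borel convex $g$ on $T$ with $-1\le g(y)\le1+\|y-x\|$, with $g(y)\le s$ for all $(y,s)\in G$, and with $g(z)=r$.
\end{lemma}
\begin{proof}
Call $A\subseteq T\times\R$ admissible if $\conv A$ contains no $(z,r')$ with $r'<r$.
Reflection applies to this property.
Let $A_0=G\cup\{(y,s)\in T\times\R : s\ge1+\|y-x\|\}$.
It is admissible, as it lies in the epigraph of the affine function equal to $\ell(\cdot-x)$ on $F_x$ and to $-\infty$ elsewhere.
Given an admissible analytic $A_n$, take an admissible Borel $A_n'\supseteq A_n$ and let $A_{n+1}=\conv A_n'+\{0\}\times[0,\infty)$.
The union $A=\bigcup_nA_n=\bigcup_nA_n'$ is Borel, convex, closed upward and admissible.
Let $g(y)=\max\{-1,\ \inf\{s\in\mathbb{Q}:(y,s)\in A\}\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:truthful}]
$(1\implies2)$ is Proposition \ref{prop:subgradients}(b), and $(2\implies3)$ is immediate.

$(\lnot1\implies\lnot3)$
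We encode the familiar paradoxical flow on a $3$-regular tree.
Let $(\Omega,\mu)$ be the free part of the Bernoulli shift of $\mathbb{Z}_2*\mathbb{Z}_2*\mathbb{Z}_2$.
The generators act as measure-preserving Borel involutions $\theta_1,\theta_2,\theta_3$, and each orbit is a tree with edges $\{\omega,\theta_j\omega\}$.
Choose an end of each tree.
Let $u(\omega,j)=1$ if the step from $\omega$ to $\theta_j\omega$ leads toward that end, and $-1$ otherwise.
Then $u(\omega,j)+u(\theta_j\omega,j)=0$ and $\sum_ju(\omega,j)=-1$.

Let $T$ be wild at $x$, take $C$ and $[a,b]=[m-\eta,m+\eta]$ from Lemma \ref{lemma:free}, and fix a Borel injection $e:\Omega\times\{1,2,3\}\to C$.
Some $\ell\in L_x$ has $\ell\circ e=m+\eta u$.
The vectors
\[ v(\omega,j)=-\tfrac12\big(e(\omega,j)+e(\theta_j\omega,j)\big),\qquad w(\omega)=\tfrac13\sum_je(\omega,j) \]
lie in $B_x$, and $\ell$ takes the constant values $-m$ and $m-\eta/3$ on them.
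Lemma \ref{lemma:interpolate} gives $g$ with $g(x)=0$, $g(x+v(\omega,j))\le-m$ and $g(x+w(\omega))\le m-\eta/3$.

A universally measurable support at $x$ would give a universally measurable $\ell'\in\partial g(x)$, with $|\ell'|\le2$ on $B_x$.
Let $c_j=\int\ell'(e(\omega,j))\,d\mu(\omega)$.
Integrating $\ell'(v(\omega,j))\le-m$ gives $c_j\ge m$ for each $j$.
Integrating $\ell'(w(\omega))\le m-\eta/3$ gives $c_1+c_2+c_3\le3m-\eta$, a contradiction.
\end{proof}

\section{Proper scoring rules} \label{sec:scoring}

A truthful score respects finite lotteries over types.
A scoring rule must respect all lotteries, which is a stronger demand.
For instance, on a continuous outcome space no point mass lies in the face of a nonatomic forecast, so (\ref{eqn:support}) would always pay $-\infty$.

\subsection{Definitions}

In this section $T$ is closed, and $Y$ denotes a $T$-valued random variable with $\E\|Y\|<\infty$.
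Conditioning $Y$ on an increasing sequence of finite partitions that generates the Borel sets gives finitely-valued $Y_n\in T$ with $\E Y_n=\E Y$.
By the definition of a face and martingale convergence,
\begin{equation} \label{eqn:martingale}
Y_n\in F_{\E Y}\quad\text{and}\quad Y_n\to Y\qquad\text{almost surely.}
\end{equation}

\begin{definition}[Proper scoring rule]
A function $S:T\times T\to[-\infty,\infty)$ with Borel sections $S(x,\cdot)$ is a \emph{proper scoring rule with entropy} $g:T\to\R$ if, for all $x$ and $Y$, the expectation $\E S(x,Y)$ exists and is at most $g(\E Y)$, with equality when $x=\E Y$.
It is \emph{strictly proper} if equality holds only then.
\end{definition}

\begin{observation} \label{obs:proper}
Let $S$ be a proper scoring rule with entropy $g$.
\begin{enumerate}
\item $S(x,\cdot)$ agrees on $F_x$ with a support of $g$ at $x$.
\item If $g$ is Borel, it satisfies Jensen's inequality $g(\E Y)\le\E g(Y)$.
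\item $S$ is strictly proper if and only if $g$ is strictly convex.
\end{enumerate}
\end{observation}
Constant $Y$ gives $S(x,y)\le g(y)$, and Point 2 follows on taking $x=\E Y$.
For Point 1, any $y\in F_x$ has positive weight in a two-point lottery with mean $x$, so $S(x,y)$ is finite.
Replacing $y$ in that lottery by a two-point lottery with mean $y$ shows that $S(x,\cdot)$ is affine on $F_x$.
For Point 3, suppose equality holds with $m=\E Y\ne x$.
Mixing $Y$ evenly with the constant $x$ gives $g(\frac{m+x}{2})\ge\frac12g(m)+\frac12g(x)$.
Conversely, if $g$ is affine on a segment with endpoint $y$ and midpoint $x\ne y$, then $S(x,y)=g(y)$.

\subsection{Prior constructions and remaining gaps}

The characterizations of \citet{gr} and \citet{fk} describe a rule through the subtangents of its entropy, without saying when subtangents exist.
\citet{waggoner} settles existence for finitely many outcomes, and \citet{ovcharov} studies it for classes of densities.
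For distributions on a Polish space, the dual attainment theorem of \citet{bprs}, applied with a one-point first marginal, gives a subtangent at any one forecast.
It assumes lower semicontinuity, a growth bound and continuity under conditioning, and its proof uses the lattice structure of measures.
It does not address joint measurability, which is needed as soon as forecasts are random \citep{fh}.

On the negative side, \citet{perlman} showed that Jensen's inequality can fail in infinite dimensions, and \citet{bz} give failures on infinite simplices.
We will find exactly the closed convex sets on which it cannot fail.

\subsection{Scoring rules from continuous entropies}

The idea is to take the upper closure of the support (\ref{eqn:support}).
By (\ref{eqn:martingale}), this raises the score just where a truthful forecaster needs it.

\begin{theorem}[Construction from continuous entropies] \label{thm:continuous}
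On any closed type space, every upper semicontinuous convex function $g$ is the entropy of a Borel proper scoring rule.
\end{theorem}
\begin{proof}
Let $(x,y)\mapsto h_x(y)$ be the Borel truthful score of Proposition \ref{prop:subgradients}(a).
Let $\bar h_x$ be the least upper semicontinuous majorant of $h_x$ on $T$.
The set $A=\{(x,y,r):r<\bar h_x(y)\}$ is analytic.
The hypograph $\{(y,r):r\le g(y)\}$ is closed and contains the convex hypograph of $h_x$.
So it contains the convex hull of the section $A_x$, for every $x$.
By reflection, some Borel $A'\supseteq A$ has the same property.
Define the Borel function
\[ S(x,y)=\sup\{r\in\mathbb{Q}:(x,y,r)\in A'\}, \qquad\text{so that}\quad \bar h_x\le S(x,\cdot)\le g . \]

Fix $x$, and let $H$ be the closure of $\conv A'_x-\{0\}\times[0,\infty)$.
It is a closed convex subset of the hypograph of $g$, and it contains $(y,S(x,y))$ whenever this score is finite.
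In particular it contains $(x,g(x))$ but not $(x,g(x)+1)$.
A hyperplane strictly separating the latter point from $H$ cannot be vertical.
So $S(x,\cdot)\le u$ for some continuous affine $u$ on $X$, and $\E S(x,Y)$ always exists in $[-\infty,\infty)$.
When it is finite, the mean of $(Y,S(x,Y))$ lies in $H$.
Thus $\E S(x,Y)\le g(\E Y)$.

Now let $\E Y=x$.
The variables $u(Y_n)-h_x(Y_n)$ are nonnegative, and they have mean $u(x)-g(x)$ because $h_x$ is affine.
By (\ref{eqn:martingale}), their lower limit is at least $u(Y)-\bar h_x(Y)\ge u(Y)-S(x,Y)$.
Fatou's lemma gives $\E S(x,Y)\ge g(x)$.
\end{proof}

\begin{corollary}[Probability forecasts]
Let $\Delta_\Y$ be the set of Borel probability measures on a Polish space $\Y$.
Every weakly upper semicontinuous convex $g:\Delta_\Y\to\R$ is the entropy of a Borel proper scoring rule $\Delta_\Y\times\Y\to[-\infty,\infty)$.
\end{corollary}
\begin{proof}
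Fix a complete metric on $\Y$.
The bounded-Lipschitz norm induces the weak topology on $\Delta_\Y$ and makes it complete \citep[11.3.3 and 11.5.5]{dudley}.
So $\Delta_\Y$ is a closed type space in the completion of its span.
If $y$ has law $Q$, the point mass $\delta_y$ has mean $Q$.
Use the score $S(\cdot,\delta_y)$ of Theorem \ref{thm:continuous}.
\end{proof}

\subsection{Tool: expected scores on tame spaces}

We now show that on a closed tame space, the support (\ref{eqn:support}) already respects all lotteries.

Call functions $f_1,f_2,\dots$ \emph{independent} on a space $B$ if there are a compact $Q\subseteq B$ and reals $a<b$ such that, for every $I\subseteq\N$, some $v\in Q$ has $f_n(v)\ge b$ for $n\in I$ and $f_n(v)\le a$ for $n\notin I$.
We use the following result of \citet{rosenthal} and \citet[Theorems 2F and 3F]{bft}.

\begin{theorem}[Rosenthal; Bourgain, Fremlin and Talagrand] \label{thm:bft}
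Let $\mathcal A$ be a uniformly bounded set of continuous functions on a Polish space.
If $\mathcal A$ contains no independent sequence, then every function in its pointwise closure is the pointwise limit of a sequence from $\mathcal A$.
\end{theorem}

\begin{lemma}[Independent sequences] \label{lemma:independent}
Suppose $f_n\in X^*$ are uniformly bounded and independent on $B_x$, with thresholds $a<b$.
Then there is a Borel map $I\mapsto v_I$ from the subsets of $\N$ to $B_x$ with $f_n(v_I)=a+(b-a)1_I(n)$.
Moreover, $T$ is wild at $x$.
\end{lemma}
\begin{proof}
The closed convex hull of $Q$ is a compact subset of $B_x$.
By Observation \ref{obs:cube}, its image under $v\mapsto(f_n(v))_n$ contains $[a,b]^\N$.
A continuous surjection between compact metric spaces has a Borel right inverse, which gives $v_I$.

Let $w_I=v_I-v_{\N\setminus I}$, so that $f_n(w_I)=\pm(b-a)$ according to whether $n\in I$.
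Mycielski's theorem gives a Cantor set $\mathcal I$ of subsets of $\N$ such that, for distinct $I_1,\dots,I_k\in\mathcal I$, every pattern of membership is realized by some $n$.
Choosing $n$ in exactly those $I_j$ with $t_j>0$ gives $f_n(\sum_jt_jw_{I_j})=(b-a)\sum_j|t_j|$.
Since $|f_n|\le M\|\cdot\|_x$ for a fixed $M$, any Cantor subset of the uncountable Borel set $\{w_I:I\in\mathcal I\}$ witnesses wildness.
\end{proof}

\begin{lemma}[Faces] \label{lemma:faces}
Let $T$ be closed and tame.
Then every face of $T$ is closed, and for each $x\in T$ there is $M$ such that
\begin{equation} \label{eqn:bound}
\|y-x\|_x\le M(1+\|y-x\|)\qquad\text{for all }y\in F_x .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: every nonempty face $F$ equals $F_z$ for some $z$.}
Suppose not, and pick $x_0\in F$.
We define $x_n\in F$ and $f_n\in X^*$ recursively for $n\ge1$.
Pick $y_n\in F\setminus F_{x_{n-1}}$.
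Let $v_n=\epsilon_n(y_n-x_0)$, where $0<\epsilon_n\le2^{-n-1}$ is so small that $\|v_n\|\le2^{-n}$ and $|f_k(v_n)|\le2^{-n-2}$ for $k<n$.
Let $x_n=x_{n-1}+v_n$.
This is a convex combination of $x_0,y_1,\dots,y_n$ with positive weight on $x_0$, so $x_n\in F$ and $x_0\in F_{x_n}$.

The point $w=x_{n-1}-v_n/4$ is not in $T$.
Otherwise, with $s=\epsilon_n/4$, we would have
\[ \frac{w+sy_n}{1+s}=\frac{x_{n-1}+sx_0}{1+s}\in F_{x_{n-1}}, \]
forcing $y_n\in F_{x_{n-1}}$.
Strictly separating $w$ from $T$ and normalizing gives $f_n\in X^*$ with $f_n(v_n)=1$ and $f_n(y-x_{n-1})\ge-1/4$ for all $y\in T$.

Let $x=\lim_nx_n\in T$, and for $\sigma\in\{\pm1\}^\N$ let $v_\sigma=\sum_k\sigma_kv_k$.
These vectors form a compact set.
Since $\sum_k2\epsilon_k\le1$, we have $v_\sigma\in B_x$ and $\sum_{k<n}\sigma_kv_k\in B_{x_{n-1}}$.
Also $|f_n|\le1/4$ on $B_{x_{n-1}}$, and $\sum_{k>n}|f_n(v_k)|\le1/8$.
Hence $|f_n(v_\sigma)-\sigma_n|\le1/2$.
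Finally, $|f_n|\le1/4+f_n(x-x_{n-1})\le2$ on $B_x$.
By Lemma \ref{lemma:independent}, $T$ is wild, a contradiction.

\emph{Step 2: if $F_z$ contains $\sum_{n\ge1}2^{-n}y_n$ for every bounded sequence $(y_n)$ in $F_z$, then (\ref{eqn:bound}) holds at $z$ and $F_z$ is closed.}
By scaling toward $z$, it suffices to bound $\|u\|_z$ for $u\in F_z-z$ with $\|u\|\le1$.
Suppose such $u_n$ have $\|u_n\|_z\ge4^n$.
By assumption, $z-\epsilon\sum_k2^{-k}u_k\in T$ for some $\epsilon\in(0,1]$.
Averaging this point with $z+\epsilon\sum_{k\ne n}2^{-k}u_k\in T$ gives $z-\epsilon2^{-n-1}u_n\in T$.
So $\|u_n\|_z\le2^{n+1}/\epsilon$ for all $n$, a contradiction.
By (\ref{eqn:bound}), a convergent sequence in $F_z$ stays in a closed set $z+M'B_z$, so its limit is in $F_z$.

\emph{Step 3: every $F_x$ is closed.}
Let $F$ be the smallest closed face containing $x$.
By Steps 1 and 2, $F=F_z$ and (\ref{eqn:bound}) holds at $z$.
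Suppose $F\ne F_x$, so that $z\notin F_x$.
In the Banach space $E_z$, the convex set $F-z$ has $0$ in its interior.
The point $x-z$ is not in its interior, since otherwise $x+\epsilon(x-z)\in T$ for some $\epsilon>0$, giving $z\in F_x$.
So some nonzero $\psi\in E_z^*$ attains its maximum over $F-z$ at $x-z$.
Then $F'=\{y\in F:\psi(y-z)=\psi(x-z)\}$ is a face containing $x$ but not $z$.

For a bounded sequence $(y_n)$ in $F'$, the series $\sum_n2^{-n}(y_n-z)$ converges in $E_z$ by (\ref{eqn:bound}).
So $\sum_n2^{-n}y_n\in F'$.
By Steps 1 and 2, $F'$ is closed, contradicting minimality.
Thus $F_x=F$ is closed, and Step 2 gives (\ref{eqn:bound}) at $x$.
\end{proof}

In particular, the cube, the simplex over any infinite Polish space, and the density operators on $\ell^2$ are all wild.
Their elements of finite support or finite rank form a face that is not closed.

\begin{lemma}[Expected scores] \label{lemma:expected}
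Let $T$ be closed and tame, and let $h$ be given by (\ref{eqn:support}) with $\ell\in E_x^*$.
Then $\E h(Y)=h(\E Y)$ for every $Y$.
\end{lemma}
\begin{proof}
We may assume $|\ell|\le1$ on $B_x$.
Let $\mathcal A=\{f\in X^*:|f|\le1\text{ on }B_x\}$.
Since $B_x$ is closed, $\|v\|_x=\sup_{f\in\mathcal A}f(v)$, so by separation $\ell$ is in the pointwise closure of $\mathcal A$ on $E_x$.
By Lemma \ref{lemma:independent} and Theorem \ref{thm:bft}, some sequence $f_n\in\mathcal A$ converges to $\ell$ on $B_x$, hence on $E_x$.
By (\ref{eqn:bound}), $|f_n(y-x)|$ and $|\ell(y-x)|$ are at most $M(1+\|y-x\|)$ on $F_x$.
So $h$ is Borel and $\E h(Y)$ exists.

If $\E Y\notin F_x$, then $Y$ leaves the closed convex set $F_x$ with positive probability, and both sides are $-\infty$.
If $\E Y\in F_x$, then $Y\in F_x$ almost surely, by (\ref{eqn:martingale}) and closedness.
Dominated convergence then gives $\E\ell(Y-x)=\lim_nf_n(\E Y-x)=\ell(\E Y-x)$.
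\end{proof}

\subsection{Scoring rules from arbitrary entropies}

\begin{theorem}[Construction on tame spaces] \label{thm:tame}
For a closed type space $T$, the following are equivalent.
\begin{enumerate}
\item $T$ is tame.
\item Every Borel convex function on $T$ is the entropy of a Borel proper scoring rule $S$ satisfying $\E S(x,Y)=S(x,\E Y)$ for all $x$ and $Y$.
\item Every lower semicontinuous convex function on $T$ is the entropy of a proper scoring rule.
\item Every Borel convex function on $T$ satisfies Jensen's inequality.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1\implies2)$
Take the score of Proposition \ref{prop:subgradients}(c).
By Lemma \ref{lemma:expected}, $\E S(x,Y)=S(x,\E Y)\le g(\E Y)$, with equality when $x=\E Y$.

$(2\implies3)$ is immediate, and $(2\implies4)$ is Observation \ref{obs:proper}.

For the remaining implications, let $T$ be wild at $x$ and take $C,a,b$ from Lemma \ref{lemma:free}.

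$(\lnot1\implies\lnot4)$
Let $V$ have a nonatomic law on $C$, and let $w=\E V\in B_x$.
We first find $\ell\in L_x$ that equals a constant $c$ on a cofinite set $C'\subseteq C$, while $\ell(w)\ne c$.
For each finite $D\subseteq C$, choose $\ell_D\in L_x$ equal to $a$ on $D$ and to $b$ on $C\setminus D$.
If some $\ell_D(w)\ne b$, use that one.
Otherwise, any cluster point of the net $(\ell_D)$ equals $a$ on all of $C$ and $b$ at $w$.

Changing the signs of $V,C',w,c$ if necessary, assume $\ell(w)>c$.
Lemma \ref{lemma:interpolate} gives a Borel convex $g$ with $g\le c$ on $x+C'$ and $g(x+w)=\ell(w)$.
For $Y=x+V$ we get $\E g(Y)\le c<g(\E Y)$.

$(\lnot1\implies\lnot3)$
Let $\mathcal A=\{f\in X^*:f\le1\text{ on }D_x\}$; its members are bounded by $1$ on $B_x$.
Since $D_x$ is closed, $\gamma=\sup_{f\in\mathcal A}f$, so by separation $L_x$ is the pointwise closure of $\mathcal A$ on $E_x$.
Some member of $L_x$ is not Borel on $C$.
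By Theorem \ref{thm:bft}, $\mathcal A$ contains a sequence $(f_n)$ that is independent on $B_x$, say with thresholds $a'<b'$.
Take $v_I$ from Lemma \ref{lemma:independent}, and define
\[ g(y)=\sup_n\big(f_n(y-x)-1/n\big). \]
This is convex and lower semicontinuous, with $g(x)=0$ and $g(y)\le1+\|y-x\|$.
Its directional derivative on $E_x$ is $q_x(v)=\limsup_nf_n(v)$.
So every $\ell\in\partial g(x)$ has $\ell(v)=\lim_nf_n(v)$ whenever the limit exists.

If $g$ were the entropy of a proper scoring rule, some such $\ell$ would be Borel, by Observation \ref{obs:proper}.
We finish with the classical argument against Borel generalized limits.
The function $\nu(I)=(\ell(v_I)-a')/(b'-a')$ is Borel and unaffected by finite changes to $I$.
It sums to $1$ over the parts of any finite partition of $\N$.
By the topological zero-one law \citep[8.47]{kechris}, $\nu$ equals a constant $c$ on a comeager set.
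For $k\ge2$, a generic partition of $\N$ into $k$ parts has all its parts in that set.
Hence $2c=1=3c$, a contradiction.
\end{proof}

By Observation \ref{obs:proper}, the rules of Theorems \ref{thm:continuous} and \ref{thm:tame} are strictly proper exactly when $g$ is strictly convex, whichever subgradients were selected.
Theorem \ref{thm:tame} also shows that Theorem \ref{thm:continuous} has the right kind of semicontinuity: lower semicontinuity, the usual hypothesis of convex analysis, is insufficient on every wild closed space.

As a small application, take $T=\Delta_\N\subseteq\ell^1$.
The function that violates Jensen's inequality above has $g\le3$.
Raising its value to $3$ at the point masses preserves both convexity and the violation, because $Y$ is nonatomic.
Then $3-g$ is nonnegative, concave, measurable and zero on point masses, which answers Open Problem 1 of \citet{bz}.

Two questions are left open.
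On a wild space, the rule of Theorem \ref{thm:continuous} is only known to be affine on $F_x$; when can it be chosen with $\E S(x,Y)=S(x,\E Y)$ for all $Y$?
And the recursion behind Theorem \ref{thm:selection} gives no bound on Borel class; can the class of the score be bounded in terms of those of $T$ and $g$?

\end{document}
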